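# Optimal Tests and the Value of Outcome Feedback in Stratified Experiments with Multiple Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how treatment should be assigned in a stratified experiment whose purpose is to test $r$ linear restrictions on the average effects of several treatments. For $r=1$, it is known that no assignment mechanism improves on stratified block randomization with Neyman proportions, even if it uses the outcomes of earlier units. We show that this conclusion is special to $r=1$, and we determine what replaces it. Mechanisms are compared through the set of effects they may fail to detect when both error probabilities tend to zero subexponentially. Among mechanisms that do not use outcomes, stratified block randomization with the "fully saturated" Wald test forms a complete class. Among mechanisms that may use outcomes, we characterize all attainable sets. When $r\ge2$, every mechanism that ignores outcomes is dominated by one that runs in finitely many waves, unless the exponent of the type I error is negligible relative to that of the type II error. In the opposite extreme, one mechanism matches the best proportions for every alternative simultaneously. The worst-case gain, measured in Euclidean distance, is nevertheless bounded: feedback reduces the required sample size by a factor of at most $1,\ \pi^2/8,\ 4/3,\dots$ for $r=1,2,3,\dots$, whatever the numbers of treatments and strata. These constants are sharp and tend to $\pi/2$.

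## 1 Introduction

This paper studies the joint choice of a treatment assignment mechanism and a test in a stratified experiment with multiple treatments. The null hypothesis is $\Psi\theta=c$, where $\theta$ is the vector of average treatment effects and $\Psi$ has rank $r$. Bugni, Canay and Shaikh (2019), henceforth BCS, take the mechanism as given. They construct an asymptotically exact Wald test from the "fully saturated" regression, and its limiting behavior depends on the mechanism only through the target proportions. They leave the question of optimal assignment aside.

For a single restriction, that question has since been answered. Armstrong (2022) shows that no mechanism improves to first order on the bound of Hahn (1998) evaluated at the Neyman proportions, even if assignments depend on all covariates and all earlier outcomes. See also Tabord-Meehan (2023) and Bai, Liu, Shaikh and Tabord-Meehan (2023). In that problem, earlier outcomes are useful only for learning variances. With several restrictions, each linear combination of them has its own Neyman proportions. Earlier outcomes might then also reveal which combination deserves attention. We ask whether this is possible and how much it is worth.

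We require size $\alpha_n$ and type II error probability $\beta_n$, both tending to zero subexponentially. Effects are measured in units of $(z_{\alpha_n}+z_{\beta_n})/\sqrt n$, as in the usual formula for a minimum detectable effect. A set is *attainable* if some mechanism and test detect all effects outside it. The answer depends on the error probabilities only through the limit $\gamma$ of $z_{\beta_n}/(z_{\alpha_n}+z_{\beta_n})$.

We first study mechanisms that do not use outcomes. A set is then attainable if and only if it contains the ellipsoid $\mathcal E(\pi)$ associated with the saturated Wald test for some target proportions $\pi$. The procedures of BCS therefore form a complete class.

We next allow feedback from outcomes. For $0<\gamma<1$, we characterize the attainable sets by a deterministic game and show that finitely many waves of stratified block randomization attain all of them. The explicit consequences involve $\mathcal N=\bigcap_\pi\mathcal E(\pi)$. Every attainable set contains $\mathcal N$, and
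$$(1-\sqrt\gamma)\,\mathcal N+\sqrt\gamma\,\mathcal E(\pi)$$
is attainable for every $\pi$ with positive entries. When $r\ge2$ and $\gamma<1$, this set lies strictly inside $\mathcal E(\pi)$ in all but finitely many directions. Every mechanism without feedback is thus inadmissible. We also establish a strict improvement at any fixed significance level, over any bounded set of local alternatives.

Finally, we bound the gain. To detect all effects of a given Euclidean length, the best fixed proportions never need more than $\pi/2\approx1.57$ times as many units as the best mechanism with feedback. We find the sharp constant for each $r$.

Several earlier ideas enter the analysis. The answers for $\gamma=0$ and $\gamma=1$ are local counterparts of the information numbers of Chernoff (1959), who allows a random sample size. With a fixed sample size, Nitinawarat, Atia and Veeravalli (2013) show that feedback can help to discriminate among finitely many hypotheses. Imbens, Qin and Wager (2025) show that the completely randomized trial is inadmissible for selecting the best of three or more arms. Our game, and the delayed implementation of its strategies, adapt ideas that Komiyama, Tsuchiya and Honda (2022) develop for that selection problem. The use of a no-regret algorithm follows Blackwell (1956) and Degenne, Koolen and Ménard (2019). The inequality behind $\pi/2$ is the positive semidefinite Grothendieck inequality (Nesterov, 1998), in the finite-rank form of Briët, de Oliveira Filho and Vallentin (2010). Our contribution in that step is to show that it governs the value of feedback.

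Section 2 contains the setup. Sections 3 and 4 treat assignment without and with feedback. Section 5 gives the sharp worst-case comparison, and Section 6 discusses implications for practice. All proofs are in the Appendix.

## 2 Setup and Notation

Let $\mathcal A_0=\{0,1,\dots,K\}$ index a control and $K$ treatments. Unit $i$ has potential outcomes $Y_i(a)$, covariates $Z_i$ and stratum $S_i=S(Z_i)$ in a finite set $\mathcal S$. The vectors $(Y_i(0),\dots,Y_i(K),Z_i)$, $1\le i\le n$, are i.i.d. with distribution $Q$. The assigned treatment is $A_i$, and $Y_i=Y_i(A_i)$ is observed. Let $\theta(Q)=(E_Q[Y_i(a)-Y_i(0)]:1\le a\le K)$. We test
$$H_0:\Psi\theta(Q)=c,$$
where $\Psi$ is $r\times K$ with rank $r$. Its columns are $\psi_1,\dots,\psi_K$, and $\psi_0=-\sum_{a\ge1}\psi_a$.

Let $U$ be an independent randomization device. In a mechanism *with feedback*, $A_i$ is any measurable function of $(Z_1,\dots,Z_n,U,Y_1,\dots,Y_{i-1})$. This is the class considered by Armstrong (2022). In a mechanism *without feedback*, $A_i$ is a function of $(Z_1,\dots,Z_n,U)$. This class includes the mechanisms of BCS, but its treatment fractions need not converge. A test $\phi_n\in\{0,1\}$ is a function of the data and $U$.

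Let $\Pi$ be the set of arrays $\pi=(\pi_a(s))$ with $\pi_a(s)\ge0$ and $\sum_{a\in\mathcal A_0}\pi_a(s)=1$ for each $s$.

**Example 2.1** *(Stratified Block Randomization).* Given $\pi\in\Pi$, randomly assign $\lfloor n(s)\pi_a(s)\rfloor$ of the $n(s)$ units in stratum $s$ to each $a\ge1$, and the rest to the control. ∎

**Example 2.2** *(Wave Designs).* Split the sample into a fixed number of consecutive waves containing fixed fractions of the units. Apply stratified block randomization within each wave. The proportions for a wave are selected from a fixed finite subset of $\Pi$, using $(S_1,\dots,S_n)$ and the data from earlier waves. ∎

Write $z_\alpha=\Phi^{-1}(1-\alpha)$, $z_n=z_{\alpha_n}+z_{\beta_n}$ and $\rho_n=z_n/\sqrt n$.

**Assumption 2.1.** $\alpha_n\to0$, $\beta_n\to0$, $\rho_n\to0$ and $z_{\beta_n}/z_n\to\gamma\in[0,1]$.

The case $\gamma=0$ corresponds to comparisons in the manner of Bahadur, and $\gamma=1$ to comparisons in the manner of Hodges and Lehmann.

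As usual for efficiency bounds, we work near a known point. Fix stratum probabilities $p(s)>0$, means $\mu_a(s)$ and standard deviations $\sigma_a(s)>0$. Let $\tau(s)=(\mu_a(s)-\mu_0(s):1\le a\le K)$, and suppose $\Psi\sum_sp(s)\tau(s)=c$.

**Assumption 2.2.** The model $\mathbf Q_n$ consists of all $Q$ such that, for all $a$ and $s$,

(a) $Q\{S_i=s\}$ and the conditional mean and standard deviation of $Y_i(a)$ given $S_i=s$ are within $\epsilon_n$ of $p(s)$, $\mu_a(s)$ and $\sigma_a(s)$;

(b) $E_Q[\exp(Y_i(a)^2/M^2)]\le2$.

Here $\epsilon_n\to0$, $\epsilon_n/\rho_n\to\infty$, and $M$ is large enough that conditionally normal outcomes satisfying (a) satisfy (b).

Both assumptions are maintained in Sections 3–5. The variances are known up to $o(1)$, so none of the gains below comes from learning them.

**Definition 2.1.** A nonempty compact set $C\subset\mathbf R^r$ is *attainable* by a class of mechanisms if, for every $\epsilon>0$, there are mechanisms in the class and tests $\phi_n$ such that, for all large $n$ and all $Q\in\mathbf Q_n$,
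$$\begin{aligned}
E_Q[\phi_n]&\le\alpha_n&&\text{if }\Psi\theta(Q)=c,\\
E_Q[1-\phi_n]&\le\beta_n&&\text{if }\operatorname{dist}\big((\Psi\theta(Q)-c)/\rho_n,\,C\big)\ge\epsilon .
\end{aligned}$$

Smaller sets are better. Shrinking a set by a factor $b>1$ is worth as much as multiplying the sample size by $b^2$.

We now introduce coordinates. Let $e_1,\dots,e_{|\mathcal S|-1}$ be an orthonormal basis for the functions in $L^2(p)$ with mean zero. A vector $\eta=(h,m)\in\mathbf R^d$ represents the stratum probabilities $p(s)(1+\sum_jh_je_j(s))$ and the cell means $\mu_a(s)+\sigma_a(s)m_a(s)$. Let $\eta(Q)$ denote the coordinates of $Q$. Then $\Psi\theta(Q)-c=\Delta(\eta(Q))$, where $\Delta$ is a quadratic polynomial with $\Delta(0)=0$. Its derivative at zero is
$$F\eta=\sum_jh_j\sum_sp(s)e_j(s)\Psi\tau(s)+\sum_{a,s}p(s)\sigma_a(s)m_a(s)\psi_a. \tag{1}$$
Define
$$\|\eta\|_\pi^2=|h|^2+\sum_{a,s}p(s)\pi_a(s)m_a(s)^2,\qquad \|\eta\|_*=\max_{\pi\in\Pi}\|\eta\|_\pi,$$
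where $|\cdot|$ is the Euclidean norm, and
$$\mathcal E(\pi)=\{F\eta:\|\eta\|_\pi\le1\},\qquad \mathcal N=\{F\eta:\|\eta\|_*\le1\}.$$

If $\pi$ has positive entries, then $\mathcal E(\pi)=\{\delta:\delta'V(\pi)^{-1}\delta\le1\}$, where
$$V(\pi)=\Psi\mathbb V_H\Psi'+\sum_{a,s}\frac{p(s)\sigma_a^2(s)}{\pi_a(s)}\psi_a\psi_a'$$
and $\mathbb V_H$ is the variance of $\tau(S_i)$ under $p$. In the notation of BCS, $V(\pi)=\Psi\mathbb V_{\rm sat}\Psi'$. Lemma C.1 shows that $\mathcal N=\bigcap_{\pi\in\Pi}\mathcal E(\pi)$.

## 3 Assignment without Feedback

The following theorem identifies what can be achieved when assignments depend on covariates alone.

**Theorem 3.1.** *A set $C$ is attainable without feedback if and only if $\mathcal E(\pi)\subseteq C$ for some $\pi\in\Pi$. Every such set is attained by stratified block randomization and the saturated Wald statistic of BCS with a suitable critical value.*

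**Remark 3.1.** Kiefer (1958) shows that choosing proportions at random can increase power near the null hypothesis. Theorem 3.1 covers such mechanisms, as well as those whose proportions depend on the realized stratum frequencies. Neither device helps when both error probabilities must be small. ∎

## 4 Assignment with Feedback

In this section, we first reduce the problem to a deterministic game. We then derive explicit conditions and their consequences for admissibility.

For a wave design, let $f_k$ and $\pi_k$ be the fraction of units and the proportions in wave $k$. Let $\hat\eta_k=(\hat h,\hat m_k)$ represent the stratum frequencies of the whole sample and the cell means of wave $k$. Define
$$T_n(\eta)=\sum_kf_k\|\hat\eta_k-\eta\|^2_{\pi_k}. \tag{2}$$
Cells with zero target proportion do not enter this sum. Fix $c_1$ such that $|\eta(Q)|\le c_1\epsilon_n$ on $\mathbf Q_n$. We consider tests of the form
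$$\phi_n=I\Big\{\min\{T_n(\eta):\Delta(\eta)=0,\ |\eta|\le c_1\epsilon_n\}>\kappa\rho_n^2\Big\} \tag{3}$$
for a constant $\kappa$.

The game is indexed by an integer $J$ and a finite subset $\mathcal G$ of $\mathcal M=\{(h,m):h=0\}$. In round $k=1,\dots,J$, nature announces $y_k\in\mathcal G$ and the experimenter replies with $\pi_k\in\Pi$. Let
$$D(x)=\frac1J\sum_{k=1}^J\|y_k-x\|^2_{\pi_k}.$$
Nature wins if there are $x^0,x^1\in\mathbf R^d$ such that
$$Fx^0=0,\qquad Fx^1\notin C,\qquad D(x^0)<(1-\gamma)^2,\qquad D(x^1)<\gamma^2. \tag{4}$$
Otherwise the experimenter wins.

**Theorem 4.1.** *Suppose $0<\gamma<1$. A set $C$ is attainable with feedback if and only if the experimenter has a winning strategy for every $J$ and $\mathcal G$. Every such set is attained by wave designs and tests of the form (3).*

To obtain explicit conditions, say that $C$ has *property* $\mathrm P(t)$, for $t\in[0,1]$, if
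$$\text{for every }\delta\in\mathcal N\text{ there is }\pi\in\Pi\text{ such that }(1-t)\delta+t\,\mathcal E(\pi)\subseteq C.$$

**Theorem 4.2.** *Let $\gamma\in[0,1]$.*

*(a) If $C$ is attainable with feedback, then it has property $\mathrm P(\gamma)$. In particular, $\mathcal N\subseteq C$.*

*(b) If $C$ has property $\mathrm P(\sqrt\gamma)$, then it is attainable by wave designs.*

*Thus, for $\gamma=0$, the attainable sets are exactly those containing $\mathcal N$. For $\gamma=1$, they are exactly those attainable without feedback.*

**Remark 4.1.** The design behind part (b) maintains exponential weights on pairs consisting of a null and an alternative parameter. In each stratum, it assigns the next wave to the treatment that maximizes
$$\big(E[x^1_a(s)]-E[x^0_a(s)]\big)^2+\gamma^{-1}\operatorname{Var}[x_a^1(s)],$$
where the moments are computed under these weights. The first term favors cells that supply evidence against the null hypothesis. The second favors cells in which the remaining alternatives disagree. ∎

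**Remark 4.2.** For $0<\gamma<1$, the two explicit conditions in Theorem 4.2 differ. Theorem 4.1 is exact in this range, but we do not have a closed form for the solution of the game. ∎

The next theorem shows that one restriction and several restrictions lead to different conclusions.

**Theorem 4.3.**

*(a) If $r=1$, every set attainable with feedback is attainable without it.*

*(b) If $r\ge2$, $\gamma<1$ and $\mathcal E(\pi)$ is bounded, then $(1-\sqrt\gamma)\mathcal N+\sqrt\gamma\,\mathcal E(\pi)$ is attainable with feedback. This set is contained in $\mathcal E(\pi)$ and meets its boundary in at most finitely many points.*

*(c) If $r\ge2$, then $\mathcal N$ is attainable with feedback if and only if $\gamma=0$.*

Part (a) is the counterpart of the result of Armstrong (2022). By Theorem 3.1, part (b) gives a uniform improvement on every mechanism without feedback, whichever test accompanies it.

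**Remark 4.3.** Attaining $\mathcal N$ means doing as well at every alternative as an experimenter who knew that alternative when choosing $\pi$. Part (c) shows that this is impossible when $\gamma>0$. This is consistent with the simulations of Yagouti, Degenne and Kaufmann (2026), in which procedures that converge to a power-maximizing allocation do not inherit its power. ∎

**Remark 4.4.** Feedback also helps when the error probabilities do not vanish. For any fixed $\alpha$ and $r\ge2$, Theorem D.1 gives a design with two waves whose limiting power exceeds that of the saturated Wald test at every nonzero local alternative in a prescribed bounded set. ∎

## 5 The Value of Feedback in the Worst Case

Suppose all effects of a given Euclidean length must be detected. Other quadratic distances are covered by redefining $\Psi$ and $c$. Let $v(\gamma)$ be the infimum of those $v$ for which the centered ball of radius $\sqrt v$ is attainable with feedback. The squared minimum detectable effect is then $v(\gamma)z_n^2/n$ to first order. Define
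$$v_{\rm fix}=\inf_{\pi\in\Pi}\ \sup_{\delta\in\mathcal E(\pi)}|\delta|^2,\qquad v_{\rm ney}=\max_{\delta\in\mathcal N}|\delta|^2 .$$
By Theorem 3.1, $v_{\rm fix}$ is the counterpart of $v(\gamma)$ without feedback. It is the optimal value of the largest eigenvalue of $V(\pi)$, which is the classical E-optimality criterion; see Dette and Studden (1993) for the related geometry.

Let $\omega$ be uniformly distributed on the unit sphere in $\mathbf R^r$, and put
$$G_r=\frac1{r\,(E|\omega_1|)^2}.$$
With $\pi$ now denoting the number $3.14\ldots$, we have $G_1=1$, $G_2=\pi^2/8$ and $G_3=4/3$. If $g$ is standard normal in $\mathbf R^r$, then $G_r=(\pi/2)(E|g|)^2/r$. Hence $G_r\le\pi/2$ and $G_r\to\pi/2$.

**Theorem 5.1.**

*(a) For every $\gamma\in[0,1]$,*
$$\max\big\{v_{\rm ney},\ (1-\gamma)^2v_{\rm ney}+\gamma^2v_{\rm fix}\big\}\le v(\gamma)\le\big((1-\sqrt\gamma)\sqrt{v_{\rm ney}}+\sqrt{\gamma\,v_{\rm fix}}\big)^2 .$$
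*In particular, $v(0)=v_{\rm ney}$ and $v(1)=v_{\rm fix}$. Moreover, $v(\gamma)<v_{\rm fix}$ if and only if $\gamma<1$ and $v_{\rm ney}<v_{\rm fix}$.*

*(b) For all $K$, $\mathcal S$, $p$, $\mu$, $\sigma$, $\gamma$ and $\Psi$ of rank $r$,*
$$v_{\rm fix}\le G_r\,v(\gamma).$$
*For each $r$, the constant $G_r$ is the smallest for which this statement holds.*

The following examples have one stratum and unit variances.

**Example 5.1** *(Two Treatments and a Control).* Test equality of the three means using two orthonormal contrasts. Equal proportions give a disc with squared radius $3$. The set $\mathcal N$ is a regular hexagon with squared inradius $2$ and squared circumradius $8/3$. When $\gamma=0$, equal proportions therefore need between $9/8$ and $3/2$ times as many units as the optimal wave design, depending on the direction of the effect. ∎

**Example 5.2** *(The Largest Effect).* The bound in Theorem 5.1(b) depends on the distance being Euclidean. Let $\Psi$ be the identity and measure effects by $\max_a|\theta_a|$. The smallest cube containing some $\mathcal E(\pi)$ has half-width $1+\sqrt K$. The smallest cube containing $\mathcal N$ has half-width $2$. When $\gamma=0$, the ratio of sample sizes is thus $(1+\sqrt K)^2/4$, which is unbounded in $K$. ∎

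## 6 Implications for Empirical Practice

If outcomes are observed only after all assignments are made, our criterion supports stratified block randomization with the saturated Wald test. The only design choice that matters is that of the target proportions. The same is true for a single contrast even if outcomes arrive quickly, provided the variances are approximately known.

If the hypothesis is joint and the experiment can run in waves, feedback improves on any fixed proportions whenever $\gamma<1$. For a study powered against all effects of a given Euclidean length, the saving is at most $19\%$ of the sample with two restrictions and $25\%$ with three. It is always below $37\%$. The saving can be much larger when the aim is to detect whether any one of many treatments has a sizable effect.

These comparisons are asymptotic. We have not optimized the number of waves or examined finite-sample performance.

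## Appendix A: Additional Notation

Let $\mathbb B_L=[-L,L]^d$, and let $\pi^u$ denote equal proportions. Note that $\|\eta\|_\pi\le|\eta|$. Sample means of empty cells and realized proportions of empty strata are given arbitrary fixed values. Since $\Delta$ is quadratic,
$$\Delta(\eta)-\Delta(\eta')=F(\eta-\eta')+O\big((|\eta|+|\eta'|)\,|\eta-\eta'|\big). \tag{A-1}$$
Let $R:\mathbf R^r\to\mathcal M$ be the linear map for which adding $R\delta$ raises every cell mean of treatment $a\ge1$ by the $a$th entry of $\Psi'(\Psi\Psi')^{-1}\delta$. Then
$$\Delta(\eta+R\delta)=\Delta(\eta)+\delta. \tag{A-2}$$
In particular, $\eta-R\Delta(\eta)$ satisfies the null hypothesis and has the same $h$ as $\eta$. Also, $FR$ is the identity.

Let $Q_\eta$ have coordinates $\eta$ and a fixed distribution of $Z_i$ given $S_i$. Given $Z_i$, let its potential outcomes be independent and normal with the corresponding cell means and variances $\sigma_a^2(S_i)$. If $\eta_n=O(\rho_n)$, then $Q_{\eta_n}\in\mathbf Q_n$ for large $n$.

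We use repeatedly that $\log(1-\Phi(w))\sim-w^2/2$ as $w\to\infty$.

## Appendix B: Proof of Main Theorems

### B.1 Proof of Theorem 3.1

*Sufficiency.* Since $\mathcal E((1-\epsilon)\pi+\epsilon\pi^u)\subseteq(1-\epsilon)^{-1/2}\mathcal E(\pi)$, it suffices to attain $\mathcal E(\pi)$ when $\pi$ has positive entries. Use a single wave with proportions $\pi$. The saturated estimator satisfies $\Psi\hat\theta_n-c=\Delta(\hat\eta)$.

The variance estimator of BCS is a continuous function of the cell frequencies and the first two sample moments in each cell. By Bernstein's inequality, it lies within any fixed tolerance of $\mathbb V_{\rm sat}$ except with probability exponentially small in $n$, uniformly on $\mathbf Q_n$. This probability is $o(\min(\alpha_n,\beta_n))$.

Reject when the square root of the Wald statistic exceeds $(1-\gamma+2\epsilon)z_n$. By Lemma C.3 and (A-1),
$$\Delta(\hat\eta)-\Delta(\eta(Q))\in(b+o(1))\rho_n\,\mathcal E(\pi)$$
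with probability $1-o(\alpha_n)$ for $b=1-\gamma+\epsilon$, and with probability $1-o(\beta_n)$ for $b=\gamma+\epsilon$. For large $n$, the test therefore has size at most $\alpha_n$. Its type II error probability is at most $\beta_n$ whenever $\Delta(\eta(Q))/\rho_n\notin(1+4\epsilon)\mathcal E(\pi)$. Since $\epsilon$ is arbitrary, $\mathcal E(\pi)$ is attainable.

*Necessity.* Suppose $C$ contains no $\mathcal E(\pi)$. Since $C$ is closed, for each $\pi$ there is $\eta$ with $\|\eta\|_\pi<1$ and $F\eta\notin C$. By compactness of $\Pi$, there are $\eta_1,\dots,\eta_N$ and $b<1$ such that
$$F\eta_l\notin C\ \text{ for all }l,\qquad \min_l\|\eta_l\|_\pi^2\le b\ \text{ for all }\pi\in\Pi.$$
Suppose a procedure without feedback satisfies Definition 2.1 with $\epsilon<\min_l\operatorname{dist}(F\eta_l,C)$.

Let $\hat\pi$ be the realized proportions. Their distribution is the same under every $Q_\xi$ with $\xi\in\mathcal M$. Along a subsequence, there is thus a fixed $\eta=\eta_l$ such that $H_n=\{\|\eta\|_{\hat\pi}^2\le b\}$ has probability at least $1/N$ under all these distributions.

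Put $\tilde\eta_n=-z_{\alpha_n}\eta/\sqrt n$ and
$$\eta_n^0=\tilde\eta_n-R\Delta(\tilde\eta_n),\qquad \xi_n=\eta_n^0+\frac{z_{\alpha_n}\eta}{\sqrt n},\qquad \eta^1_n=\xi_n+\frac{z_{\beta_n}\eta}{\sqrt n}.$$
Then $\Delta(\eta^0_n)=0$, $\xi_n\in\mathcal M$ and $\Delta(\eta_n^1)/\rho_n\to F\eta$.

Along a further subsequence, one of $H_n\cap\{\phi_n=1\}$ and $H_n\cap\{\phi_n=0\}$ has probability at least $1/(2N)$ under $Q_{\xi_n}$. In the first case, Lemma C.2 shows that the rejection probability at $\eta_n^0$ exceeds $\alpha_n$. In the second, it shows that the acceptance probability at $\eta_n^1$ exceeds $\beta_n$. Both are contradictions. ∎

### B.2 Proof of Theorem 4.1

*Necessity.* Fix $J$ and $\mathcal G$. For $\epsilon>0$, take a procedure satisfying Definition 2.1. Partition $\Pi$ into $N$ Borel sets of diameter at most $\epsilon$. Split the sample into $J$ consecutive blocks of size $n/J+O(1)$, and let $\hat\pi_k$ be the realized proportions in block $k$.

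For $y\in\mathcal G^J$, let $P^y$ be the distribution of the experiment when the units in block $k$ are drawn from $Q_{\rho_ny_k}$. The covariates have the same distribution under every $P^y$. The distribution of $(\hat\pi_1,\dots,\hat\pi_k)$ therefore depends only on $y_1,\dots,y_k$. We may thus choose recursively members $B_k(y_1,\dots,y_k)$ of the partition such that
$$P^y\{\hat\pi_j\in B_j(y_1,\dots,y_j)\text{ for all }j\le k\}\ge N^{-k}.$$

There are finitely many such rules, so one of them occurs for infinitely many $n$. Choosing a point in each $B_k$ gives a strategy for the experimenter. Strategies form a compact subset of a Euclidean space, so these strategies have a limit along a sequence $\epsilon\to0$.

Suppose the limit strategy loses against some $y$, with $x^0$ and $x^1$ as in (4). For a sufficiently small $\epsilon$ in the sequence, $\operatorname{dist}(Fx^1,C)>\epsilon$. Moreover, the two inequalities in (4) continue to hold, with a positive margin, when each $\pi_k$ is replaced by any point of $B_k$.

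Along a subsequence, the event $\{\hat\pi_k\in B_k\text{ for all }k\}$ intersected with one of $\{\phi_n=1\}$ and $\{\phi_n=0\}$ has $P^y$-probability at least $N^{-J}/2$.

In the first case, apply Lemma C.2 with $w_n=z_{\alpha_n}$ and $\zeta_k=(x^0-y_k)/(1-\gamma)$. The rejection probability then exceeds $\alpha_n$ at the null parameter $\rho_nx^0-R\Delta(\rho_nx^0)=\rho_nx^0+O(\rho_n^2)$.

In the second case, apply it with $w_n=z_{\beta_n}$ and $\zeta_k=(x^1-y_k)/\gamma$. The acceptance probability then exceeds $\beta_n$ at $\rho_nx^1$. Both are contradictions, so the limit strategy wins.

*Sufficiency.* We use only the following consequence of the existence of winning strategies.

**(W)** For every $\epsilon\in(0,1)$, $L$ and finite $\mathcal G\subset\mathcal M\cap\mathbb B_L$, there are arbitrarily large $J$ for which the experimenter can ensure that no $x^0,x^1\in\mathbb B_L$ satisfy
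$$Fx^0=0,\quad Fx^1\notin C,\quad \sqrt{D(x^0)}\le(1-\epsilon)(1-\gamma),\quad \sqrt{D(x^1)}\le(1-\epsilon)\gamma. \tag{B-1}$$

*Step 1: the design.* Fix $\epsilon\in(0,1)$ and put $b=(1+2\epsilon)(1-\epsilon)^{-3/2}$. Let $L$ be a constant depending on $\epsilon$, specified in Step 3. Let $\mathcal G$ be a finite $e$-net of $\mathcal M\cap\mathbb B_L$, where
$$0<e<\frac{\epsilon(1-\epsilon)}{1+2\epsilon}\min(\gamma,1-\gamma).$$
Take $J\ge(K+1)/\epsilon$ and a strategy as in (W).

Wave $0$ has fraction $f_0=\epsilon$ and proportions $\pi^u$. Waves $1,\dots,J$ each have fraction $(1-\epsilon)/J$. After wave $0$, set
$$\eta^\circ=\hat\eta_0-R\Delta(\hat\eta_0),\qquad \bar\eta_1=\hat\eta_0.$$
Before wave $k\ge1$, project $(\bar\eta_k-\eta^\circ)/(b\rho_n)\in\mathcal M$ onto $\mathbb B_L$ and round the result to a nearest point $y_k\in\mathcal G$. Use as $\pi_k$ the strategy's reply to $y_1,\dots,y_k$.

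After wave $k$, obtain $\bar\eta_{k+1}=(\hat h,\bar m_{k+1})$ by updating each cell $(a,s)$ according to
$$\bar m_{k+1}=\Big(1-\frac{q_k}{w}\Big)\bar m_k+\frac{q_k}{w}\hat m_k,\qquad w=\frac{\epsilon}{K+1},\qquad q_k=\frac{(1-\epsilon)\pi_{k,a}(s)}{J}\le w .$$
Use the test (3) with $\kappa=(1+\epsilon)^2(1-\gamma)^2$. By Lemma C.3, its size is at most $\alpha_n$ for large $n$.

*Step 2: comparison with the game.* By convexity, in each cell and for every real $m$,
$$q_k(\bar m_k-m)^2\le w(\bar m_k-m)^2-w(\bar m_{k+1}-m)^2+q_k(\hat m_k-m)^2 .$$
Sum over $k$, multiply by $p(s)$, sum over cells, and add the terms involving $h$. This gives
$$\frac{1-\epsilon}{J}\sum_{k=1}^J\|\bar\eta_k-\eta\|_{\pi_k}^2\le T_n(\eta)\quad\text{for all }\eta.$$
Projection onto $\mathbb B_L$ does not increase the distance to a point of $\mathbb B_L$ in any coordinate. Hence, whenever $x=(\eta-\eta^\circ)/(b\rho_n)\in\mathbb B_L$,
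$$\sqrt{D(x)}\le\frac{\sqrt{T_n(\eta)}}{b\rho_n\sqrt{1-\epsilon}}+e. \tag{B-2}$$

*Step 3: power.* Let $Q\in\mathbf Q_n$ and $\eta^1=\eta(Q)$. By Lemma C.3, for large $n$ we have $T_n(\eta^1)\le(1+\epsilon)^2\gamma^2\rho_n^2$ with probability at least $1-\beta_n$. Suppose this inequality holds and the test accepts. Then there is $\eta^0$ with $|\eta^0|\le c_1\epsilon_n$, $\Delta(\eta^0)=0$ and $T_n(\eta^0)\le\kappa\rho_n^2$.

The contribution of wave $0$ to (2) shows that $\eta^0$ and $\eta^1$ are within $O(\rho_n)$ of $\hat\eta_0$. Thus $\Delta(\hat\eta_0)=O(\rho_n)$, so $\eta^\circ$ is also within $O(\rho_n)$ of $\hat\eta_0$. The constants depend on $\epsilon$ but not on $L$, $\mathcal G$ or $J$. We may therefore choose $L$ in Step 1 so that
$$x^j=(\eta^j-\eta^\circ)/(b\rho_n)\in\mathbb B_{L-1},\qquad j=0,1.$$

By (A-1) and $\Delta(\eta^\circ)=0$,
$$Fx^0=o(1),\qquad Fx^1=\Delta(\eta^1)/(b\rho_n)+o(1),$$
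uniformly in the data and $Q$. Replacing $x^0$ by $x^0-RFx^0$ makes $Fx^0=0$ and changes $\sqrt{D(x^0)}$ by $o(1)$. By (B-2) and the choices of $b$ and $e$, both inequalities in (B-1) hold for large $n$. Property (W) then forces $Fx^1\in C$.

It follows that $\Delta(\eta^1)/\rho_n$ is within $o(1)$ of $bC$. Every $Q$ whose scaled effect is a fixed positive distance from $bC$ is therefore rejected with probability at least $1-\beta_n$. Since $b\to1$ as $\epsilon\to0$, the set $C$ is attainable. ∎

### B.3 Proof of Theorem 4.2

*Part (a).* Suppose $\mathrm P(\gamma)$ fails at $\delta=F\zeta$, where $\|\zeta\|_*\le1$. As in Section B.1, there are $\eta_1,\dots,\eta_N$ and $b<1$ such that $\min_l\|\eta_l\|_\pi^2\le b$ for every $\pi$, and all the points $(1-\gamma)F\zeta+\gamma F\eta_l$ lie outside $C$. Shrink $\zeta$ slightly so that $\|\zeta\|_*<1$ and these points remain outside $C$. Suppose a procedure satisfies Definition 2.1 with $\epsilon$ smaller than their distances from $C$.

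Let $\xi_n=z_{\alpha_n}\zeta/\sqrt n$. We always have $\|\zeta\|_{\hat\pi}\le\|\zeta\|_*<1$. Lemma C.2 and the size constraint at $Q_0$ therefore imply that the rejection probability under $Q_{\xi_n}$ tends to zero.

Along a subsequence, some event $\{\phi_n=0,\ \|\eta_l\|_{\hat\pi}^2\le b\}$ thus has probability at least $1/(2N)$ under $Q_{\xi_n}$. By Lemma C.2, the acceptance probability at $\xi_n+z_{\beta_n}\eta_l/\sqrt n$ exceeds $\beta_n$. The scaled effect at this parameter tends to $(1-\gamma)F\zeta+\gamma F\eta_l$, which is a contradiction.

Finally, every $\delta\in\mathcal N$ belongs to every $\mathcal E(\pi)$. Hence $\mathrm P(\gamma)$ implies $\mathcal N\subseteq C$.

*Part (b), for $0<\gamma<1$.* We verify (W). Let
$$\mathcal P=\{(x^0,x^1)\in\mathbb B_L^2:Fx^0=0,\ Fx^1\notin C\},$$
which we may assume is nonempty. Define
$$\ell(x^0,x^1;y,\pi)=\frac{\|y-x^0\|_\pi^2}{1-\gamma}+\frac{\|y-x^1\|_\pi^2}{\gamma}.$$
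We claim that for every finitely supported distribution $\nu$ on $\mathcal P$ there is $\pi_\nu\in\Pi$ such that
$$E_\nu[\ell(x^0,x^1;y,\pi_\nu)]\ge1\quad\text{for all }y. \tag{B-3}$$

To prove the claim, let
$$\bar\zeta=E_\nu[x^1]-E_\nu[x^0],\qquad \zeta=\bar\zeta+\frac{x^1-E_\nu[x^1]}{\sqrt\gamma}.$$
For real numbers, $(y-u)^2/(1-\gamma)+(y-v)^2/\gamma\ge(u-v)^2$. Apply this in each coordinate to the means of $x^0$ and $x^1$, and discard the variance of $x^0$. For all $y$ and $\pi$, this gives
$$E_\nu[\ell(x^0,x^1;y,\pi)]\ge\|\bar\zeta\|_\pi^2+\gamma^{-1}E_\nu\|x^1-E_\nu[x^1]\|_\pi^2=E_\nu\|\zeta\|_\pi^2 .$$
Let $\pi_\nu$ maximize the right-hand side.

Suppose the maximum is at most one. Then $\|\bar\zeta\|_*\le1$, so $\delta=F\bar\zeta\in\mathcal N$. Let $\pi$ be the proportions that $\mathrm P(\sqrt\gamma)$ provides for this $\delta$. Since $E_\nu\|\zeta\|_\pi^2\le1$, some pair in the support of $\nu$ has $\|\zeta\|_\pi\le1$. For that pair,
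$$Fx^1=F(x^1-E_\nu[x^0])=(1-\sqrt\gamma)\delta+\sqrt\gamma\,F\zeta\in C .$$
This contradicts the definition of $\mathcal P$ and proves (B-3).

For $x^0,x^1,y\in\mathbb B_L$ and $\pi\in\Pi$, the function $\ell$ is bounded by a constant $B$ and uniformly Lipschitz in $(x^0,x^1)$. Choose $N$ points of $\mathcal P$ that approximate every point of $\mathcal P$ to within $\epsilon/3$ in $\ell$, uniformly in $(y,\pi)$.

We use the following regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any sequence of loss functions $\ell_k:\{1,\dots,N\}\to[0,B]$, the exponential weights $\nu_k$, which depend only on $\ell_1,\dots,\ell_{k-1}$, satisfy
$$\frac1J\sum_{k=1}^JE_{\nu_k}[\ell_k]\le\min_{j}\frac1J\sum_{k=1}^J\ell_k(j)+B\sqrt{\frac{\log N}{2J}} .$$
Let the experimenter play $\pi_k=\pi_{\nu_k}$, and set $\ell_k=\ell(\cdot\,;y_k,\pi_k)$. By (B-3), for all large $J$ and every $(x^0,x^1)\in\mathcal P$,
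$$\frac{D(x^0)}{1-\gamma}+\frac{D(x^1)}{\gamma}\ge1-\frac{2\epsilon}3 .$$
Under (B-1), the left-hand side would be at most $(1-\epsilon)^2$. Thus (W) holds, and Section B.2 shows that $C$ is attainable.

*Part (b), at the endpoints.* For $\gamma=1$, property $\mathrm P(1)$ says that $C$ contains some $\mathcal E(\pi)$, so Theorem 3.1 applies.

For $\gamma=0$, property $\mathrm P(0)$ says that $\mathcal N\subseteq C$. Given $t>0$, define $\alpha_n'$ and $\beta_n'$ by $z_{\alpha_n'}=z_n$ and $z_{\beta_n'}=tz_n$. Eventually $\alpha_n'\le\alpha_n$ and $\beta_n'\le\beta_n$. These sequences have scale $(1+t)\rho_n$ and limit $\gamma'=t/(1+t)$. By the case already proved, $(1-\sqrt{\gamma'})\mathcal N+\sqrt{\gamma'}\,\mathcal E(\pi^u)$ is attainable for them. This set, multiplied by $1+t$, converges to $\mathcal N$ in Hausdorff distance as $t\to0$. Hence $\mathcal N$ is attainable for the original sequences. ∎

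### B.4 Proof of Theorem 4.3

*Part (a).* If $r=1$, the proportions $\pi(u)$ in Lemma C.1 do not depend on $u$, and $\mathcal N=\mathcal E(\pi(u))$. The result follows from Theorems 4.2(a) and 3.1.

*Part (b).* The set has property $\mathrm P(\sqrt\gamma)$, so it is attainable. It is contained in $\mathcal E(\pi)$ by convexity. Since $\mathcal E(\pi)$ is a nondegenerate ellipsoid and $\gamma<1$, any point at which the set meets the boundary of $\mathcal E(\pi)$ belongs to $\mathcal N$.

Let $u$ be the outer unit normal to $\mathcal E(\pi)$ at such a point. The support functions of $\mathcal N$ and $\mathcal E(\pi)$ agree at $u$, so $\pi=\pi(u)$ by Lemma C.1. This determines $(|u'\psi_a|:a\in\mathcal A_0)$ up to scale. Since the $\psi_a$ span $\mathbf R^r$, only finitely many unit vectors $u$ are possible.

*Part (c).* Theorem 4.2 covers $\gamma=0$. Suppose $\gamma>0$. Choose $\psi_a\ne0$ and $u\ne0$ with $u'\psi_a=0$, and let $\delta$ maximize $u'\delta$ on $\mathcal N$. If $(1-\gamma)\delta+\gamma\mathcal E(\pi)\subseteq\mathcal N$, then the two support functions agree at $u$. Hence $\pi=\pi(u)$ and $\pi_a(s)=0$. But then $\mathcal E(\pi)$ contains the line spanned by $\psi_a$, which is impossible because $\mathcal N$ is bounded. Thus $\mathcal N$ fails $\mathrm P(\gamma)$. ∎

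### B.5 Proof of Theorem 5.1

*Part (a).* The upper bound follows by applying Theorem 4.2(b) to $(1-\sqrt\gamma)\mathcal N+\sqrt\gamma\,\mathcal E(\pi)$ and optimizing over $\pi$. The bound $v(\gamma)\ge v_{\rm ney}$ follows from Theorem 4.2(a).

For the remaining bound, take $\delta\in\mathcal N$ with $|\delta|^2=v_{\rm ney}$. Every $\mathcal E(\pi)$ contains points $\pm x$ with $|x|^2\ge v_{\rm fix}$. One of $(1-\gamma)\delta\pm\gamma x$ has squared length at least $(1-\gamma)^2v_{\rm ney}+\gamma^2v_{\rm fix}$. Now use $\mathrm P(\gamma)$.

*Part (b).* It suffices to find $\pi$ such that $|F\eta|^2\le G_rv_{\rm ney}\|\eta\|_\pi^2$ for all $\eta$. Write $\|\eta\|_\pi^2=\eta'W_\pi\eta$, where $W_\pi$ is diagonal and affine in $\pi$. Apply the minimax theorem on $\Pi$ and the positive semidefinite matrices of unit trace. It then suffices to prove that, for every positive semidefinite $X$,
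$$\operatorname{tr}(FXF')\le G_rv_{\rm ney}\max_\pi\operatorname{tr}(W_\pi X). \tag{B-4}$$

We use the rounding argument for the positive semidefinite Grothendieck inequality. Choose a $d\times r$ matrix $O$ with orthonormal columns whose span contains the row space of $FX^{1/2}$. Let $B=X^{1/2}O$, with rows $b_j'$. Then
$$\operatorname{tr}(FBB'F')=\operatorname{tr}(FXF'),\qquad |b_j|^2\le X_{jj}.$$
Define a random vector by $\eta_j=|b_j|\operatorname{sign}(b_j'\omega)$. Since $W_\pi$ is diagonal, $\|\eta\|_*^2\le\max_\pi\operatorname{tr}(W_\pi X)$. By rotational symmetry,
$$E[\eta\sqrt r\,\omega']=\sqrt r\,E|\omega_1|\,B=G_r^{-1/2}B.$$
The coordinates of $\sqrt r\,\omega$ are orthonormal random variables. Bessel's inequality therefore gives $E|F\eta|^2\ge G_r^{-1}\operatorname{tr}(FXF')$. Since $|F\eta|^2\le v_{\rm ney}\|\eta\|_*^2$, inequality (B-4) follows.

For sharpness, take $\gamma=0$, one stratum and unit variances. Let $\psi_a=u_a/(K+1)$, where $u_0,\dots,u_K$ are unit vectors that occur in antipodal pairs. Choose them so that their empirical distribution converges to the uniform distribution on the sphere as $K\to\infty$. By Lemma C.1,
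$$v_{\rm ney}=\max_{|u|=1}\Big(\sum_a|u'\psi_a|\Big)^2\to(E|\omega_1|)^2 .$$
For every $\pi$ with positive entries, the Cauchy–Schwarz inequality gives $\operatorname{tr}V(\pi)\ge(\sum_a|\psi_a|)^2=1$. For all other $\pi$, the set $\mathcal E(\pi)$ is unbounded. Hence $v_{\rm fix}\ge1/r$, and $v_{\rm fix}/v(0)\to G_r$. ∎

## Appendix C: Auxiliary Results

**Lemma C.1.** *For $u\ne0$, with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$,*
$$\begin{aligned}
\sup_{\delta\in\mathcal E(\pi)}(u'\delta)^2&=u'\Psi\mathbb V_H\Psi'u+\sum_sp(s)\sum_a\frac{\sigma_a^2(s)(u'\psi_a)^2}{\pi_a(s)},\\
\max_{\delta\in\mathcal N}(u'\delta)^2&=u'\Psi\mathbb V_H\Psi'u+\sum_sp(s)\Big(\sum_a\sigma_a(s)|u'\psi_a|\Big)^2 .
\end{aligned}$$
*These are equal if and only if $\pi=\pi(u)$, the proportions given in each stratum by $\pi_a(s)\propto\sigma_a(s)|u'\psi_a|$. Moreover, $\mathcal N=\bigcap_\pi\mathcal E(\pi)$.*

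*Proof.* By (1) and Parseval's identity, the coefficients of $h$ in $u'F\eta$ have squared length $u'\Psi\mathbb V_H\Psi'u$. Also, $\|\eta\|_*^2=|h|^2+\sum_sp(s)\max_am_a(s)^2$. Both formulas and the condition for equality now follow from the Cauchy–Schwarz inequality.

Clearly $\mathcal N\subseteq\mathcal E(\pi)$ for all $\pi$. If $\delta\notin\mathcal N$, some $u$ strictly separates $\delta$ from $\mathcal N$. The same $u$ separates $\delta$ from $\mathcal E(\pi(u))$. ∎

**Lemma C.2.** *Consider any sequence of mechanisms with feedback. Split the sample into $J$ consecutive blocks of size $n/J+O(1)$, with realized proportions $\hat\pi_k$. Let $w_n\to\infty$ with $w_n=O(z_n)$.*

*Suppose the units in block $k$ are drawn from $Q_{\xi_{n,k}}$ under $P_n$ and from $Q_{\xi_{n,k}+w_n\zeta_{n,k}/\sqrt n}$ under $P_n'$, where $\xi_{n,k}=O(\rho_n)$ and $\zeta_{n,k}\to\zeta_k$. Let $H_n$ be events determined by the data and $U$ such that $\liminf P_n(H_n)>0$ and*
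$$\frac1J\sum_k\|\zeta_k\|^2_{\hat\pi_k}\le b<1\quad\text{on }H_n .$$
*Then $P_n'(H_n)>1-\Phi(w_n)$ for large $n$. The same holds along subsequences.*

*Proof.* The mechanism and the distribution of $Z_i$ given $S_i$ cancel from $\log(dP_n/dP_n')$. Write $\zeta_k=(h_k,m_k)$ and $\zeta_{n,k}=(h_{n,k},m_{n,k})$.

By a Taylor expansion, the strata contribute a sum of independent terms with total mean $\frac12w_n^2(J^{-1}\sum_k|h_k|^2+o(1))$ and variance $O(w_n^2)$ under $P_n$.

The outcomes contribute $\sum_i(d_i^2/2-d_i\varepsilon_i)$. Here $d_i=w_nm_{n,k,A_i}(S_i)/\sqrt n$ for $i$ in block $k$. Under $P_n$, $\varepsilon_i$ is standard normal given all covariates, $U$ and the earlier outcomes. Thus $\sum_id_i\varepsilon_i$ has mean zero and variance $O(w_n^2)$.

The stratum frequencies in each block converge in probability to $p$. Therefore
$$\log\frac{dP_n}{dP_n'}=\frac{w_n^2}2\Big(\frac1J\sum_k\|\zeta_k\|^2_{\hat\pi_k}+o_{P_n}(1)\Big).$$
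For $b<b'<1$, it follows that $P_n'(H_n)\ge(P_n(H_n)-o(1))e^{-b'w_n^2/2}$. This eventually exceeds $1-\Phi(w_n)$. ∎

**Lemma C.3.** *For any wave design and any $b>b'>0$, for all large $n$,*
$$\sup_{Q\in\mathbf Q_n}P_Q\{T_n(\eta(Q))>b^2\rho_n^2\}\le\exp(-b'^2z_n^2/2).$$

*Proof.* Let $\eta(Q)=(h,m)$. Then $nT_n(\eta(Q))=|\Xi|^2$, where $\Xi$ has fixed dimension and components
$$\sqrt n(\hat h_j-h_j),\qquad \sqrt{nf_kp(s)\pi_{k,a}(s)}\,\big(\hat m_{k,a}(s)-m_a(s)\big).$$
Let $H_n$ be the event that the stratum frequencies in every wave are within $2\epsilon_n$ of $p$. By Hoeffding's inequality and $n\epsilon_n^2/z_n^2\to\infty$, its complement has probability $o(e^{-tz_n^2})$ for every fixed $t$.

A centered random variable $X$ with bounded sub-Gaussian norm satisfies
$$\log E[e^{tX}]\le \tfrac12t^2\operatorname{Var}[X]+O(|t|^3)\quad\text{for }|t|\le1. \tag{C-1}$$
Fix a unit vector $u$ and $t=O(z_n)$. Condition on all strata, the earlier waves and the assignments in wave $k$. The outcomes in that wave are then independent. On $H_n$, each cell with positive target proportion contains $nf_kp(s)\pi_{k,a}(s)(1+o(1))$ units. The positive target proportions are bounded away from zero because they belong to a fixed finite set.

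Since $t=o(\sqrt n)$, (C-1) bounds the conditional moment generating function of the contribution of wave $k$ to $u'\Xi$ by $\exp(t^2(|u_k|^2+o(1))/2)$, where $u_k$ is the corresponding block of $u$. Apply this bound from the last wave to the first.

Finally, apply (C-1) to $\hat h=n^{-1}\sum_i(e_j(S_i))_j$, whose summands have mean $h$ and variance $I+o(1)$. We obtain, uniformly in $Q$,
$$E_Q[I\{H_n\}e^{tu'\Xi}]\le\exp\big(t^2(1+o(1))/2\big).$$
Choose $b''\in(b',b)$ and finitely many unit vectors such that $|\Xi|>bz_n$ implies $u'\Xi>b''z_n$ for one of them. Markov's inequality with $t=b''z_n$ and a union bound complete the proof. ∎

## Appendix D: Results on Local Power

We now fix the significance level $\alpha\in(0,1)$. Consider sequences $Q_n$ that satisfy Assumption 2.2(a)–(b) for some $\epsilon_n\to0$ and for which $\sqrt n(\Psi\theta(Q_n)-c)\to\lambda$.

Suppose a wave with fraction $f$ uses stratified block randomization with positive proportions $\pi$, and let $\hat\theta$ be the saturated estimator computed from that wave alone. Then
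$$\sqrt{fn}\,\Psi(\hat\theta-\theta(Q_n))\overset d\to N(0,V(\pi)). \tag{D-1}$$
This follows from the Lindeberg theorem for the cell means given the strata, the central limit theorem for the stratum frequencies, and (A-1). The saturated Wald test with proportions $\pi$ thus has limiting power $P\{|g+V(\pi)^{-1/2}\lambda|>q\}$, where $g\sim N(0,I_r)$ and $q^2=\chi^2_{r,1-\alpha}$.

The construction below preserves the conditional size of the test given the first wave, as in Müller and Schäfer (2001).

**Theorem D.1.** *Let $r\ge2$, let $\pi$ have positive entries, and let $\Lambda<\infty$. There is a design with two waves and a test whose limiting rejection probability equals $\alpha$ when $\lambda=0$, and strictly exceeds that of the saturated Wald test with proportions $\pi$ whenever $0<|\lambda|\le\Lambda$.*

*Proof.* Write $V=V(\pi)$ and $\delta=V^{-1/2}\lambda$. By the argument in Section B.4, $\pi\ne\pi(u)$ for some $u$. Lemma C.1 and continuity then give positive proportions $\tilde\pi$, a constant $k_0>1$ and a pair of antipodal open spherical caps, with union $O$, such that
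$$k(\nu)=\big(\nu'V^{-1/2}V(\tilde\pi)V^{-1/2}\nu\big)^{-1/2}\ge k_0\quad\text{for }\nu\in O.$$

The first wave has fraction $1-\epsilon$ and proportions $\pi$. Set
$$X_1=(1-\epsilon)\sqrt n\,V^{-1/2}(\Psi\hat\theta_1-c),\qquad \nu=X_1/|X_1|.$$
The second wave uses $\tilde\pi$ if $\nu\in O$, and $\pi$ otherwise. Let $\tilde X_2=\epsilon\sqrt n\,V^{-1/2}(\Psi\hat\theta_2-c)$. With $g$ drawn independently, set
$$X_2=\begin{cases}k(\nu)\nu\nu'\tilde X_2+\sqrt\epsilon\,(I-\nu\nu')g&\text{if }\nu\in O,\\ \tilde X_2&\text{otherwise.}\end{cases}$$
Reject if $|X_1+X_2|>q$.

By (D-1) and the continuous mapping theorem, in the limit $X_1\sim N((1-\epsilon)\delta,(1-\epsilon)I)$. Given $X_1$, the limit of $X_2$ is normal with variance $\epsilon I$. Its mean is $\epsilon k(\nu)\nu\nu'\delta$ if $\nu\in O$, and $\epsilon\delta$ otherwise. When $\delta=0$, the limiting rejection probability is therefore $\alpha$.

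Let $H(x)=P\{|x+\sqrt\epsilon\,g|>q\}$. With $X_1$ now denoting its limit, the gain in power over the Wald test is
$$E\Big[I\{\nu\in O\}\Big(H\big(X_1+\epsilon k(\nu)\nu\nu'\delta\big)-H(X_1+\epsilon\delta)\Big)\Big]. \tag{D-2}$$
We have
$$\nabla^2H(x)=\epsilon^{-1}E\big[(gg'-I)\big(I\{|x+\sqrt\epsilon g|>q\}-I\{|x|>q\}\big)\big].$$
The two indicators differ only if $|g|\ge\big||x|-q\big|/\sqrt\epsilon$. The Hessian is thus $O(\epsilon^{-1}e^{-(|x|-q)^2/(4\epsilon)})$. Expanding (D-2) to first order around $X_1$ leaves a remainder $O(\epsilon^{3/2}|\delta|^2)$, uniformly for $|\lambda|\le\Lambda$.

The function $H$ is radial and increasing in $|x|$. Hence $\nabla H(x)=b_\epsilon(|x|)\,x/|x|$, where $b_\epsilon\ge0$ and $\int_{q/2}^{2q}b_\epsilon\to1$ as $\epsilon\to0$. Let $\varphi_{1-\epsilon}$ be the density of $N(0,(1-\epsilon)I)$, and write $\nu=x/|x|$. Using the symmetry $x\mapsto-x$, the first-order term equals
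$$\epsilon\,e^{-(1-\epsilon)|\delta|^2/2}\int_{\nu\in O}b_\epsilon(|x|)\,(k(\nu)-1)\,(\nu'\delta)\sinh(x'\delta)\,\varphi_{1-\epsilon}(x)\,dx .$$
Now $(\nu'\delta)\sinh(x'\delta)\ge|x|(\nu'\delta)^2$, and $\int_O\nu\nu'\,d\nu$ is positive definite. The first-order term is therefore at least $c_2\epsilon|\delta|^2$ for a constant $c_2>0$, all small $\epsilon$ and all $|\lambda|\le\Lambda$. For $\epsilon$ sufficiently small, (D-2) is positive at every nonzero $\lambda$ in this set. ∎
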